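\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[dvipsnames]{xcolor}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=RoyalPurple,citecolor=Blue,urlcolor=Violet]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionstar}{Assumption 3*}
\newtheorem{example}[theorem]{Example}
\newtcolorbox{mybox}{colback=blue!5,colframe=blue!30!black,boxrule=0.5pt,halign=center}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sol}{\mathcal{S}^\star}
\newcommand{\sols}{\mathcal{S}^\star_L}
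\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\zs}{z^\star}
\newcommand{\ball}[1]{\mathbf{B}^P_{#1}(z^\star)}
\newcommand{\aM}{\alpha_{\scriptscriptstyle\mathcal{M}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of active set identification\\ for degenerate primal-dual problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many primal-dual methods first identify the active constraints of a convex program and then converge at a fast linear rate. D\'iaz, Izquierdo Lehmann, Lu, and Yang bounded the length of both stages in terms of local constants, without assuming strict complementarity. Their identification theorem rests on a long geometric argument. We prove it in half a page, by an induction that runs backward from the limit and uses the triangle inequality in place of projections and separating halfspaces. The assumptions are the same, the bound is at least as good as the one their argument yields, and the proof carries over to the semidefinite setting designed for ADMM. The formula in their statement omits a rate constant $\gamma$. We recover that formula exactly when $\gamma\le1$ and show that $\gamma$ cannot be omitted in general.
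\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,g_1,\dots,g_m\colon\R^n\to\R$ be convex, write $G=(g_1,\dots,g_m)$, and consider the program
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)\qquad\text{s.t.}\qquad G(x)\le 0 .
\end{equation}
A primal-dual method produces pairs $z^k=(x^k,y^k)$ that converge to a point $\zs$ of the primal-dual solution set $\sol$. Progress is typically slow until the iterates detect which constraints are slack at $\zs$ and which multipliers are positive, and fast afterward. D\'iaz, Izquierdo Lehmann, Lu, and Yang~\cite{DILY} quantified this behavior for a broad class of methods, allowing $\zs$ to be degenerate. Their central result \cite[Theorem~4.3]{DILY} bounds the identification time, and their two-stage complexity estimate \cite[Theorem~4.5]{DILY} builds on it.

The bound has two ingredients. The first is a radius $\delta$ within which the strict inequalities satisfied by $\zs$ persist. The second is the modulus $\alpha_L$ of an error bound for a set $\sols\supseteq\sol$, obtained by discarding the constraints that are slack at $\zs$. This modulus can be much larger than its counterpart for $\sol$. However, it only certifies that $z^k$ is near \emph{some} point of $\sols$, and that point could be infeasible and far from $\zs$. Excluding this possibility is the hard part of~\cite{DILY}. The proof there constructs an auxiliary solution on a sphere around $\zs$, places two consecutive iterates in parallel halfspaces, and computes the distance between the halfspaces, working throughout with approximate projections. This prompts the following question.

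\begin{mybox}
\emph{Is there a direct reason why iterates that are close to $\sols$ must be close to their limit?}
\end{mybox}

There is, and it appears when the sequence is read in reverse. After an explicit number of iterations, every step is shorter than $\delta/8$ and every iterate $z^k$ is within $\delta/8$ of a point $w\in\sols$. If $z^{k+1}$ is within $\delta/4$ of $\zs$, then $w$ is within $\delta/2$ of $\zs$, so $w$ solves the original problem. The limit is no farther from a solution than the iterates are, so $z^k$ is within $2\cdot\delta/8=\delta/4$ of $\zs$.

\begin{mybox}
Proximity to $\zs$ passes from $z^{k+1}$ to $z^k$ with no loss, and convergence starts the induction.
\end{mybox}

Two further simplifications come with this one. A single convexity inequality replaces the fixed-point description of $\delta$ in \cite[Appendix~C.1]{DILY}. Moreover, we never project onto $\sols$, so seminorms need no approximation machinery.

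Our statements differ from those in~\cite{DILY} in two necessary ways. We retain a rate constant $\gamma$ that occurs in the original proof but not in the original identification bound, and we count at least one iteration for the second stage. Section~\ref{sec:comparison} gives a precise comparison.

\paragraph{Outline.} After discussing earlier work, we fix notation in Section~\ref{sec:prelims} and list the hypotheses in Section~\ref{sec:setting}. Section~\ref{sec:guarantees} proves both theorems and compares the bounds. The appendices treat singular metrics and supply the details of the comparison; the two main proofs do not depend on them.

\subsection*{Related literature}

The closest work is~\cite{DILY}, to which the framework and the results are due. Steps~1 and~3 of our identification proof are condensed forms of arguments found there. That paper also observes that an iterate is near $\zs$ whenever its projection onto $\sols$ is, and it applies the bound on step lengths to the last iterate outside a ball \cite[Appendix~C.3]{DILY}. It uses the same radius $\delta/4$ in the hypothesis and in the conclusion of that observation. Our contribution is to use a larger radius in the hypothesis. The spare room absorbs one step of the method and makes the separation argument unnecessary.

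\paragraph{Finite time identification.} Classical results give eventual identification under nondegeneracy \cite{BM,HL,Wright}, and Nutini, Schmidt, and Hare~\cite{NSH} count the iterations for the proximal gradient method. Bounds that combine a local modulus with a distance to degeneracy are due to Lu and Yang \cite{LYgeometry,LYhalpern}, for the primal-dual hybrid gradient method (PDHG) on linear programs. In that setting, Liu, Lu, and Ge~\cite{LLG} recently showed that the degenerate indices are identified as well. They also give a short proof of an identification bound \cite[Corollary~7]{LLG}, but it depends on the global linear rate, which the theorem considered here avoids.

\paragraph{Fej\'er monotonicity and error bounds.} For a convergent Fej\'er monotone sequence, the distance to the limit is at most twice the distance to the target set; see \cite[Theorem~2.16]{BB} and \cite[Lemma~2]{LYhalpern}. Our induction localizes this standard estimate. The principle that short steps cannot cross a gap also underlies Ostrowski's theorem on the connectedness of limit sets~\cite{Ostrowski}. For the second stage, we use the known restart argument that turns a sublinear rate and an error bound into a linear rate \cite{LYids,DILY}.

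\section{Preliminaries}\label{sec:prelims}

We write $[m]=\{1,\dots,m\}$ and $z=(x,y)\in\R^n\times\R^m$. A positive semidefinite matrix $P$ defines the seminorm $\|z\|_P=\sqrt{z^\top Pz}$, the distance $\dist_P(z,Q)=\inf_{w\in Q}\|z-w\|_P$, and the open balls $\mathbf{B}^P_t(z)$. The subscript $2$ refers to the Euclidean norm, whose open unit ball is $\mathbf{B}$. We let $P^\dagger$ be the pseudoinverse of $P$ and abbreviate $\lambda:=\lambda_{\max}(P)$.

The \emph{saddle subdifferential} of the Lagrangian of~\eqref{eq:problem} is
\begin{equation}\label{eq:F}
\cF(x,y)=\Big(\partial f(x)+\sum_{j=1}^m y_j\,\partial g_j(x)\Big)\times\Big(-G(x)+\mathcal{N}_{\R^m_+}(y)\Big)
\end{equation}
for $y\ge0$ and is empty otherwise; here $\mathcal{N}$ denotes the normal cone. We measure its size by the residual $r(z):=\dist_{P^\dagger}(0,\cF(z)\cap\range(P))$. Diagonalizing $P$ shows that
\begin{equation}\label{eq:norms}
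\|z\|_P\le\sqrt\lambda\,\|z\|_2\qquad\text{and}\qquad \dist_2(0,\cF(z))\le\sqrt\lambda\,r(z)\qquad\text{for all }z .
\end{equation}

\section{Setting and algorithms}\label{sec:setting}

This section recalls the hypotheses of~\cite{DILY}, with their original numbering. We leave out two requirements that we do not use: convergence of the auxiliary iterates and a Lipschitz bound on $G$.

\subsection{Problem class}

Let $h(y)=\inf_x\{f(x)+\langle y,G(x)\rangle\}$ be the dual function. The primal-dual solutions form the set
\[
\sol=\{(x,y)\mid f(x)\le h(y),\ G(x)\le0,\ y\ge0\}.
\]
By the Kuhn--Tucker theorem \cite[Section~28]{Rock70}, $\sol=\cF^{-1}(0)$. In particular, $y_jg_j(x)=0$ on $\sol$.

\begin{assumption}\label{as:problem}
The functions $f,g_1,\dots,g_m$ are convex, and $\sol\ne\emptyset$.
\end{assumption}

\begin{assumption}[\textbf{Metric subregularity}]\label{as:subreg}
Each $t>0$ admits an $\alpha>0$ with $\alpha\dist_2(z,\sol)\le\dist_2(0,\cF(z))$ on $\sol+t\mathbf{B}$.
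\end{assumption}

\subsection{Algorithmic template}

A method is a map that sends $z^k$ to the next iterate $z^{k+1}$ and an auxiliary point $\tilde z^{k+1}=(\tilde x^{k+1},\tilde y^{k+1})$. It comes with a matrix $P$, a stepsize $\eta>0$, and a rate constant $\gamma>0$. These three do not depend on the initial point $z^0$, and the conditions below are required of every run.

\begin{assumption}\label{as:basic}
The matrix $P$ is positive definite, and the following hold.
\begin{itemize}
\item[$(i)$] (\textbf{Convergence}) $\|z^k-\zs\|_P\to0$ for some $\zs=(\xs,\ys)\in\sol$.
\item[$(ii)$] (\textbf{Dual update}) $y^{k+1}=\proj_{\R^m_+}\big(y^k+\eta G(\tilde x^{k+1})\big)$ for all $k\ge0$.
\item[$(iii)$] (\textbf{Lipschitz constants}) For $t>0$ and $j\in[m]$, the constant $L^y_{tj}>0$ satisfies $|y_j-y_j'|\le L^y_{tj}\|z-z'\|_P$ for all $z,z'\in\ball{t}$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:residual}
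There is a $\tau>0$ such that the following hold for all $k\ge1$.
\begin{itemize}
\item[$(i)$] (\textbf{Residual decay}) $r(z^k)\le\gamma\dist_P(z^0,\sol)/\sqrt k$.
\item[$(ii)$] (\textbf{Bounded distance}) $z^k\in\cD:=\sol+\tau\mathbf{B}$.\footnote{In~\cite{DILY} this is written as $\dist_2(z^k,\sol)\le\tau$ and used in the form above. Our proofs are the same whether the ball defining $\cD$ is open or closed.}
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:steps}
The following hold for all $k\ge1$.
\begin{itemize}
\item[$(i)$] (\textbf{Step decay}) $\max\{\|z^{k+1}-z^k\|_P,\ \|\tilde z^k-z^k\|_P\}\le\gamma\dist_P(z^0,\sol)/\sqrt k$.
\item[$(ii)$] (\textbf{Star non-expansiveness}) $\|\zs-w\|_P\le\|z^k-w\|_P$ for every $w\in\sol$.
\end{itemize}
\end{assumption}

The instances discussed in \cite[Section~3.3]{DILY} are the proximal point method and PDHG, both with $\gamma=1$, and the extragradient method, with $P=I$. The alternating direction method of multipliers (ADMM) has a singular $P$ and calls for a weaker form of Assumption~\ref{as:basic}, which we treat in Appendix~\ref{app:psd}.

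\section{Guarantees}\label{sec:guarantees}

Section~\ref{sec:identification} proves the identification theorem, and Section~\ref{sec:rapid} derives the two-stage rate from it. Section~\ref{sec:comparison} relates our constants to those of~\cite{DILY}.

\subsection{Finite time identification}\label{sec:identification}

The limit $\zs$ determines the index sets
\[
N=\{j\in[m]\mid g_j(\xs)<0\},\qquad B=[m]\setminus N,\qquad B_a=\{j\in B\mid \ys_j>0\}.
\]
Complementary slackness gives $\ys_N=0$. We allow $B_a\ne B$, which is the degenerate case. With $\cZ_0=\{(x,y)\in\R^n\times\R^m_+\mid y_N=0\}$, the set to be identified is
\[
\cM=\{(x,y)\in\cZ_0\mid G(x)_N<0,\ y_{B_a}>0\}.
\]
The \emph{radius of active-set stability} is
\[
\delta=\sup\{t>0\mid G(x)_N<0\text{ and }y_{B_a}>0\text{ for all }(x,y)\in\ball{t}\}.
\]
It is positive by continuity, and $\ball{\delta}\cap\cZ_0\subseteq\cM$ by definition. Convexity gives a quantitative margin:
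\begin{equation}\label{eq:slack}
g_j(x)\le\Big(1-\frac{\|z-\zs\|_P}{\delta}\Big)g_j(\xs)\qquad\text{for all }z\in\ball{\delta}\text{ and }j\in N .
\end{equation}
Indeed, if $\|z-\zs\|_P/\delta<\theta<1$, then $z=(1-\theta)\zs+\theta z'$ with $z'\in\ball{\delta}$. Since $g_j(x')<0$, we get $g_j(x)\le(1-\theta)g_j(\xs)$, and we let $\theta$ decrease to $\|z-\zs\|_P/\delta$.

Finally, the reduced solution set and its modulus are
\[
\sols=\{(x,y)\mid f(x)\le h(y),\ G(x)_B\le0,\ y\ge0\},\qquad
\alpha_L=\inf_{z\in\cD\setminus\sols}\frac{\dist_2(0,\cF(z))}{\dist_2(z,\sols)} .
\]
The discarded constraints hold throughout $\ball{\delta}$, so
\begin{equation}\label{eq:agree}
\sols\cap\ball{\delta}\subseteq\sol .
\end{equation}
We may assume that $\delta$ and all moduli are finite and positive.\footnote{A zero modulus makes the bounds infinite, and an infinite modulus can be replaced by an arbitrarily large number. If $\delta=\infty$, then $B_a=\emptyset$. In that case either $N\ne\emptyset$ and the bounds are infinite, or $\cM=\R^n\times\R^m_+$ contains $z^k$ for all $k\ge1$.} A maximum over an empty index set is zero.

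\begin{theorem}[\textbf{Finite time identification}]\label{thm:identification}
Under Assumptions~\ref{as:problem}, \ref{as:basic}, \ref{as:residual}, and~\ref{as:steps}, we have $z^k\in\ball{\delta/4}\cap\cZ_0\subseteq\cM$ for every $k>K:=K_0+T$, where
\[
K_0=\left(\max\Big\{1,\frac{\lambda}{\alpha_L}\Big\}\,\frac{8\gamma\dist_P(z^0,\sol)}{\delta}\right)^{2}
\qquad\text{and}\qquad
T=\left\lceil\max_{j\in N}\frac{L^y_{\delta j}\,\delta}{2\eta\,|g_j(\xs)|}\right\rceil .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Three small quantities.} By~\eqref{eq:norms} and Assumption~\ref{as:residual}$(ii)$, we have $\dist_P(z^k,\sols)\le(\lambda/\alpha_L)\,r(z^k)$ for $k\ge1$. Hence Assumptions~\ref{as:residual}$(i)$ and~\ref{as:steps}$(i)$ give
\begin{equation}\label{eq:small}
\max\big\{\dist_P(z^k,\sols),\ \|z^{k+1}-z^k\|_P,\ \|\tilde z^k-z^k\|_P\big\}<\delta/8\qquad\text{for all }k>K_0 .
\end{equation}

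\textbf{Step 2: Backward induction.} We claim that $\|z^k-\zs\|_P<\delta/4$ for all $k>K_0$. By convergence, this is true for all large $k$. Let $k>K_0$ and suppose that it is true for $k+1$. Using~\eqref{eq:small}, pick $w\in\sols$ with $\|z^k-w\|_P<\delta/8$. Then
\[
\|w-\zs\|_P\le\|w-z^k\|_P+\|z^k-z^{k+1}\|_P+\|z^{k+1}-\zs\|_P<\frac\delta8+\frac\delta8+\frac\delta4<\delta ,
\]
so $w\in\sol$ by~\eqref{eq:agree}. Star non-expansiveness now closes the induction:
\[
\|z^k-\zs\|_P\le\|z^k-w\|_P+\|w-\zs\|_P\le2\|z^k-w\|_P<\delta/4 .
\]
Together with~\eqref{eq:small}, the claim yields
\begin{equation}\label{eq:trapped}
\|z^k-\zs\|_P<\delta/4\quad\text{and}\quad\|\tilde z^{k+1}-\zs\|_P<\delta/2\qquad\text{for all }k>K_0 .
\end{equation}

\textbf{Step 3: The multipliers vanish.} Fix $j\in N$. For every $i>K_0$, \eqref{eq:slack} and~\eqref{eq:trapped} give $g_j(\tilde x^{i+1})\le-|g_j(\xs)|/2$. Since $\ys_j=0$, parts $(iii)$ and $(ii)$ of Assumption~\ref{as:basic} show that
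\[
0\le y^i_j\le L^y_{\delta j}\,\delta/4\qquad\text{and}\qquad y_j^{i+1}\le\max\big\{0,\ y^i_j-\eta|g_j(\xs)|/2\big\}.
\]
If $k>K_0+T$, we apply the second inequality for $i=k-T,\dots,k-1$ and obtain
\[
0\le y^k_j\le\max\big\{0,\ L^y_{\delta j}\,\delta/4-T\eta|g_j(\xs)|/2\big\}=0 .
\]
The dual update also ensures $y^k\ge0$, so $z^k\in\cZ_0$.
\end{proof}

Step~2 is the entire replacement for the geometric argument in \cite[Appendix~C.3]{DILY}. It is valid in any pseudometric space, and it does not require $\sols$ to be convex or closed.

\subsection{Local rapid convergence}\label{sec:rapid}

After identification, an error bound is needed only on the part of $\cM$ near $\zs$. Its modulus is
\[
\aM=\inf\left\{\frac{\dist_2(0,\cF(z))}{\dist_2(z,\sol)}\ \middle|\ z\in\big(\cD\cap\ball{\delta/2}\cap\cM\big)\setminus\sol\right\}.
\]
The only role of Assumption~\ref{as:subreg} is to make $\alpha_L$ and $\aM$ positive.

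\begin{theorem}[\textbf{Two-stage convergence rates}]\label{thm:twostage}
Let Assumptions~\ref{as:problem}--\ref{as:steps} hold, let $K$ be as in Theorem~\ref{thm:identification}, and let $\eps>0$. Then $\dist_2(z^k,\sol)\le\eps$ whenever
\[
k>K+\max\big\{1,\ \rho\,(1+2\ln A)\big\},\qquad\text{where}\quad
\rho=\left\lceil\frac{e\gamma^2\lambda^2}{\aM^2}\right\rceil\quad\text{and}\quad A=\frac{\gamma\sqrt\lambda\,\delta}{2\aM\eps}.
\]
\end{theorem}

\begin{proof}
For $\ell>K$, Theorem~\ref{thm:identification} and~\eqref{eq:norms} give $\dist_P(z^\ell,\sol)<\delta/4$ and $\dist_2(z^\ell,\sol)\le\sqrt\lambda\,r(z^\ell)/\aM$. Applying Assumption~\ref{as:residual}$(i)$ to the run that starts at $z^\ell$, we find
\[
r(z^{\ell+1})\le\frac{\gamma\delta}{4}\qquad\text{and}\qquad
r(z^{\ell+\rho})\le\frac{\gamma\lambda}{\aM\sqrt\rho}\,r(z^\ell)\le e^{-1/2}\,r(z^\ell).
\]
Let $i=\max\{0,\lfloor2\ln A\rfloor\}$. The condition on $k$ implies $k-i\rho>K+1$, so $r(z^k)\le e^{-i/2}\gamma\delta/4$. Therefore $\dist_2(z^k,\sol)\le\frac12e^{-i/2}A\eps\le\frac12\sqrt e\,\eps<\eps$.
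\end{proof}

\subsection{Comparison between identification bounds}\label{sec:comparison}

Theorem~4.3 of~\cite{DILY} asserts that $z^k\in\ball{\delta/2}\cap\cZ_0$ for $k>\widehat K_0+\widehat T$, where
\[
\widehat K_0=\left(\max\Big\{1,\frac1{\alpha_L}\Big\}\frac{8\lambda^{3/2}\dist_2(z^0,\sol)}{\delta}\right)^2
\qquad\text{and}\qquad
\widehat T=\left\lceil\max_{j\in N}\frac{L^y_{\delta j}}{\eta\,C_j}\right\rceil .
\]
Here $C_j$ is the supremum of $(g_j(x)-g_j(\xs))/\|z-\zs\|_P$ over $\ball{\delta}\setminus\{\zs\}$, replaced by $2|g_j(\xs)|/\delta$ when that supremum is zero. Theorem~4.5 of~\cite{DILY} adds $\rho(1+2\ln A)$ to this threshold.

By~\eqref{eq:slack}, we have $C_j\le2|g_j(\xs)|/\delta$ in both cases, so $T\le\widehat T$. As for the leading term, Step~1 of the original proof needs
\[
\frac{\gamma\lambda^{1/2}\dist_2(z^0,\sol)}{\sqrt k}<\frac\delta8
\qquad\text{and}\qquad
\frac{\gamma\lambda^{3/2}\dist_2(z^0,\sol)}{\alpha_L\sqrt k}<\frac\delta8 .
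\]
By~\eqref{eq:norms}, these inequalities imply $k>K_0$. Thus, for all values of the parameters, Theorem~\ref{thm:identification} is at least as strong as what the original argument establishes.

The formula for $\widehat K_0$ departs from these two requirements in two respects. It omits $\gamma$, and even with $\gamma$ restored it does not imply the first requirement when $\lambda<\min\{1,\alpha_L\}$. The next result, proved in Appendix~\ref{app:pointwise}, shows that the second discrepancy is harmless for moderate $\gamma$.

\begin{proposition}\label{prop:pointwise}
If $\gamma\le2$, then Theorems~\ref{thm:identification} and~\ref{thm:twostage} remain true when the factor $\max\{1,\lambda/\alpha_L\}$ in $K_0$ is replaced by $\lambda/\alpha_L$.
\end{proposition}

\begin{corollary}\label{cor:printed}
If $\lambda\ge\min\{1,\alpha_L\}$ or $\gamma\le2$, then Theorems~\ref{thm:identification} and~\ref{thm:twostage} hold with $K=\gamma^2\widehat K_0+\widehat T$. In particular, \cite[Theorem~4.3]{DILY} holds exactly as stated whenever $\gamma\le1$.
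\end{corollary}

\begin{proof}
In the first case, $\max\{1,\lambda/\alpha_L\}\le\lambda\max\{1,1/\alpha_L\}$. In the second, we use Proposition~\ref{prop:pointwise} and $\lambda/\alpha_L\le\lambda\max\{1,1/\alpha_L\}$. We conclude with $\dist_P\le\sqrt\lambda\dist_2$ and $T\le\widehat T$.
\end{proof}

The corollary covers the three positive definite instances of~\cite{DILY}, since each has $\gamma=1$ or $\lambda=1$. The dependence on $\gamma$ cannot be removed, and the second-stage term must be truncated.

\begin{example}\label{ex:gamma}
Apply the proximal point method with stepsize $\eta$ to
\[
\min_{x\in\R}\ x^2/2\qquad\text{s.t.}\qquad x-1\le0,
\]
starting from $z^0=(0,3)$. Appendix~\ref{app:example} verifies the following.
\begin{itemize}
\item[$(a)$] For small $\eta$, all five assumptions hold with $P=I$ and $\gamma=1/\eta$, yet $z^k\notin\cM$ for some $k>\widehat K_0+\widehat T$.
\item[$(b)$] For large $\eta$, they hold with $P=I/\eta$ and $\gamma=1$. For $\eps=1$, the threshold $\widehat K_0+\widehat T+\rho(1+2\ln A)$ is negative, although $\dist_2(z^0,\sol)>\eps$.
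\end{itemize}
\end{example}

\appendix

\section{Missing details from Section~\ref{sec:identification}: singular metrics}\label{app:psd}

To accommodate ADMM, \cite[Theorem~C.8]{DILY} allows $P$ to be singular and controls the multipliers only after a delay of $p$ iterations. We list the parts of its hypothesis that we use. Let $Y(z)$ denote the dual part of the $p$th iterate of the run started at $z$.

\begin{assumptionstar}
The matrix $P\neq0$ is positive semidefinite. There are an integer $p\ge0$ and a convex set $\cZ\supseteq\R^n\times\R^m_+$ for which the following hold.
\begin{itemize}
\item[$(i)$] $\|z^k-\zs\|_P\to0$ for a point $\zs$ with $G(\xs)\le0$, $\ys\ge0$, and $\ys_N=0$.\footnote{The point $\zs$ need not lie in $\sol$. These three conditions are implicit in~\cite{DILY}, whose proofs use that the index sets partition $[m]$ and that $\ys_N=0$.}
\item[$(ii)$] The dual update is that of Assumption~\ref{as:basic}$(ii)$, and $\tilde z^k\in\cZ$.
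\item[$(iii)$] For each $t>0$ and $j\in N$, some $L^x_{tj}\ge0$ satisfies $g_j(x)-g_j(\xs)\le L^x_{tj}\|z-\zs\|_P$ on $\ball{t}\cap\cZ$.
\item[$(iv)$] For each $t>0$, there are constants $L^y_{tj}\ge0$ such that, for all $z,z'\in\ball{t}\cap\cZ$,
\[
Y_j(z)\le L^y_{tj}\|z-\zs\|_P\quad(j\in N),\qquad |Y_j(z)-Y_j(z')|\le L^y_{tj}\|z-z'\|_P\quad(j\in B_a).
\]
\end{itemize}
\end{assumptionstar}

For $t>0$, define
\[
\overline{L^x_j}(t)=\sup\frac{(g_j(x)-g_j(\xs))_+}{\|z-\zs\|_P}\qquad\text{and}\qquad
\overline{L^y_j}(t)=\sup\frac{(\ys_j-Y_j(z))_+}{\|z-\zs\|_P},
\]
with both suprema taken over $z\in\cZ$ such that $0<\|z-\zs\|_P\le t$. Call $\delta\in(0,\infty)$ \emph{admissible} if
\[
\delta\,\overline{L^x_j}(\delta)\le|g_j(\xs)|\quad(j\in N)\qquad\text{and}\qquad\delta\,\overline{L^y_j}(\delta)\le\ys_j\quad(j\in B_a).
\]
The radius $\delta_A$ of~\cite{DILY} is defined by these inequalities together with the requirement that one of them be tight, so it is admissible. We do not need tightness.

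\begin{theorem}[Generalization of Theorem~\ref{thm:identification}]\label{thm:psd}
Let Assumptions~\ref{as:problem}, 3*, \ref{as:residual}, and~\ref{as:steps} hold, and define $K_0$ and $T$ using any admissible $\delta$. Then $z^k\in\ball{\delta/4}\cap\cM$ for every $k>K_0+T+p$.
\end{theorem}

\begin{proof}
Every $z\in\ball{\delta}\cap\cZ$ satisfies the inequality in~\eqref{eq:slack}, as well as
\begin{equation}\label{eq:dualslack}
Y_j(z)\ge\Big(1-\frac{\|z-\zs\|_P}{\delta}\Big)\ys_j>0\qquad\text{for all }j\in B_a .
\end{equation}
When $\|z-\zs\|_P>0$, both statements follow directly from admissibility. When $\|z-\zs\|_P=0$, the first follows from $(iii)$. The second follows from the continuity in $(iv)$, by approaching $z$ along a segment from a point of $\cZ$ outside $\zs+\ker P$.

The set $\cZ$ contains $\sols$ and all $z^k,\tilde z^k$ with $k\ge1$. Hence~\eqref{eq:agree} holds, and Steps~1 and~2 of the proof of Theorem~\ref{thm:identification} give~\eqref{eq:trapped} without any change. Now let $k>K_0+T+p$. For $j\in N$, part $(iv)$ gives $y_j^{k-T}=Y_j(z^{k-T-p})\le L^y_{\delta j}\delta/4$, and the recursion of Step~3 gives $y^k_j=0$. Finally, $G(x^k)_N<0$ by~\eqref{eq:slack}, and $y^k_j=Y_j(z^{k-p})>0$ for $j\in B_a$ by~\eqref{eq:dualslack}.
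\end{proof}

Take $\delta=\delta_A$. As in Section~\ref{sec:comparison}, $T+p$ is at most the additive term of \cite[Theorem~C.8]{DILY}, and $K_0$ is at most the threshold that its proof requires. Step~2 also shows that $\dist_P(z^k,\sol)<\delta/8$ for $k>K_0$. Therefore the proof of Theorem~\ref{thm:twostage} applies with $K=K_0+T+p$.

\section{Missing proofs from Section~\ref{sec:comparison}}

\subsection{Proof of Proposition~\ref{prop:pointwise}}\label{app:pointwise}

Redefine $K_0=\big(8\gamma\lambda\dist_P(z^0,\sol)/(\alpha_L\delta)\big)^2$. It suffices to prove~\eqref{eq:trapped}, since Step~3 and the proof of Theorem~\ref{thm:twostage} use no other property of $K_0$. Fix $k>K_0$ and put $\sigma=\delta/(8\sqrt\lambda)$. By~\eqref{eq:norms} and Assumption~\ref{as:residual}$(i)$,
\begin{equation}\label{eq:smallres}
\dist_2(0,\cF(z^k))<\alpha_L\sigma .
\end{equation}
Thus some $w=(x_w,y_w)\in\sols$ satisfies $\|z^k-w\|_2<\sigma$, and hence $\|z^k-w\|_P<\delta/8$.

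We will show that $w\in\sol$. Granting this, star non-expansiveness gives $\|z^k-\zs\|_P<\delta/4$ as before. Assumption~\ref{as:steps}$(i)$, applied to the run started at $z^k$, gives $\|\tilde z^{k+1}-z^{k+1}\|_P\le\gamma\|z^k-w\|_P<\delta/4$. Since $k>K_0$ is arbitrary, \eqref{eq:trapped} follows.

Note first that $\sols$ is convex, because $h$ is concave. Moreover, $y_N=0$ on $\sols$. Indeed, this holds on $\sols\cap\ball{\delta}$ by~\eqref{eq:agree} and complementary slackness, and it extends along segments issuing from $\zs$.

Suppose that $w\notin\sol$. Then $\max_{j\in N}g_j$ is negative at $\xs$ and positive at $x_w$, so it vanishes at some point $u=(x_u,y_u)$ strictly between $\zs$ and $w$. This point lies in $\sol$, and $w-u=\mu(u-\zs)$ for some $\mu>0$. Choose $j\in N$ with $g_j(x_u)=0$ and choose $s\in\partial g_j(x_u)$. We record three estimates.
\begin{itemize}
\item[$(a)$] $\|s\|_2\ge\alpha_L$. For $0<t<\tau$, the point $u_t=(x_u,y_u+te_j)$ lies in $\cD$ and has $\dist_2(u_t,\sols)\ge t$. Since $0\in\cF(u)$ and $g_j(x_u)=0$, formula~\eqref{eq:F} gives $(ts,0)\in\cF(u_t)$. Hence $\alpha_Lt\le t\|s\|_2$.
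\item[$(b)$] $\langle s,x_u-\xs\rangle\ge8\sigma\|s\|_2$. If $\|v\|_2<8\sigma$, then $(\xs+v,\ys)\in\ball{\delta}$, so $0>g_j(\xs+v)\ge\langle s,\xs+v-x_u\rangle$. Take the supremum over $v$.
\item[$(c)$] $\mu\ge7/8$. Star non-expansiveness gives $\|u-\zs\|_P\le\|z^k-u\|_P\le\delta/8+\mu\|u-\zs\|_P$, while $\|u-\zs\|_P\ge\delta$ because $g_j(x_u)=0$.
\end{itemize}
By~\eqref{eq:F}, the $j$th dual coordinate of every element of $\cF(z^k)$ is at most $-g_j(x^k)$. Therefore
\[
\dist_2(0,\cF(z^k))\ge g_j(x^k)\ge\langle s,x^k-x_w\rangle+\mu\langle s,x_u-\xs\rangle\ge(-\sigma+7\sigma)\|s\|_2\ge6\alpha_L\sigma ,
\]
which contradicts~\eqref{eq:smallres}. \qed

\subsection{Derivation of the claims in Example~\ref{ex:gamma}}\label{app:example}

Here $h(y)=-y^2/2-y$, so $\sol=\sols=\{0\}$ and $N=\{1\}$. Every $\xi\in\cF(z)$ satisfies $\langle\xi,z\rangle=x^2+y$, which is at least $\|z\|_2^2/t$ when $t\ge1$ and $\|z\|_2\le t$. This proves Assumption~\ref{as:subreg}, and it gives $\alpha_L,\aM\ge1/4$ for $\tau=4$.

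The method is $\tilde z^{k+1}=z^{k+1}=(I+\eta\cF)^{-1}(z^k)$, that is,
\begin{equation}\label{eq:ppm}
x^{k+1}=\frac{x^k-\eta y^{k+1}}{1+\eta},\qquad y^{k+1}=\max\{0,\ y^k+\eta(x^{k+1}-1)\}.
\end{equation}
The resolvent of a maximal monotone operator is firmly nonexpansive, and its iterates converge to a zero whenever one exists~\cite{Rock76}. Thus the step lengths are nonincreasing and $\|z^{k+1}\|_2^2+\|z^{k+1}-z^k\|_2^2\le\|z^k\|_2^2$. It follows that $\|z^k\|_2\le\|z^0\|_2$ and $\|z^k-z^{k-1}\|_2\le\|z^0\|_2/\sqrt k$ for every initial point. Since $(z^{k-1}-z^k)/\eta\in\cF(z^k)$, Assumptions~\ref{as:basic}--\ref{as:steps} hold with $(P,\gamma)=(I,1/\eta)$ when $\eta\le1$, and with $(P,\gamma)=(I/\eta,1)$ for every $\eta$. For $z^0=(0,3)$ we may take $\tau=4$.

\paragraph{Claim $(a)$.} With $P=I$, we have $\delta=C_1=1$ and may take $L^y_{\delta1}=1$. Hence $\widehat K_0+\widehat T\le96^2+\lceil1/\eta\rceil$. Since $y^k\le3$, induction in~\eqref{eq:ppm} gives $x^k\ge-3\eta k$, and then
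\[
y^k\ge3-\eta k-\tfrac32\eta^2k(k+1).
\]
At $k=96^2+\lceil1/\eta\rceil+1$, the right-hand side tends to $1/2$ as $\eta\to0$. So for small $\eta$ we have $y^k>0$, and therefore $z^k\notin\cM$.

\paragraph{Claim $(b)$.} With $P=I/\eta$ and $\eta\ge1$, we have $\lambda=1/\eta$, $\delta=\eta^{-1/2}$, and $C_1=\eta^{1/2}$, and we may take $L^y_{\delta1}=\eta^{1/2}$. Hence $\widehat K_0+\widehat T\le(96/\eta)^2+1$. For $\eps=1$ we have $A\le2/\eta$ and $\rho\ge1$, so the threshold tends to $-\infty$ as $\eta\to\infty$, while $\dist_2(z^0,\sol)=3$.

\end{document}
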